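# The Stable Diagonalization of Time-Varying State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model (SSM) with $N$ states and time-varying transition matrices multiplies its input sequence by a lower triangular matrix, called its *mixer*. Many SSM layers restrict the transitions to be real and diagonal. We ask whether this restriction loses any mixers when the diagonal model may use neither extra states nor enormous weights, and we prove that it does not. Every $N$-state mixer $M$ lies within $\epsilon\|M\|$, in the spectral norm, of the mixer of a real diagonal SSM with the same $N$ states and with gates in $[0,1]$. Each state contributes a matrix of norm $O(N^{11/2}/\epsilon)\,\|M\|$. This bound is independent of the sequence length, it assumes nothing about the transitions, and its dependence on $\epsilon$ is optimal.

The coefficients of the diagonal model depend on the future, and we determine how much that matters. On sequences of length $T$, a conversion that sees only $\lambda$ steps ahead needs $NT/(N+\lambda)$ states, up to a logarithmic factor.

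Behind these results is a stable version of the barcode decomposition of a sequence of linear maps. Every sequence of real $N\times N$ matrices can be perturbed by a relative amount $\delta$ so that it becomes diagonal in a sequence of bases with condition numbers at most $32N^2/\delta$. For contractions, we also show how to perturb without letting the errors accumulate over time.

**Keywords:** state-space model, linear attention, semiseparable matrix, approximate diagonalization, barcode, condition number

## 1 Introduction

A *state-space model* (SSM) is a linear recurrence whose coefficients may change at every step. It reads inputs $x_0,\ldots,x_T$, maintains a state $h_t\in\mathbb R^N$, and writes outputs $y_0,\ldots,y_T$ by the rule
$$h_t=A_th_{t-1}+B_tx_t,\qquad y_t=C_th_t,\qquad h_{-1}=0.$$
Unrolling the recurrence gives $y=Mx$, where $M_{ts}=C_tA_t\cdots A_{s+1}B_s$ for $s\le t$. We call $M$ the *mixer*. In a selective SSM, the coefficients are computed from the tokens and $M$ plays the role of an attention matrix [2]. Mamba [7] and gated linear attention [23] use real diagonal transitions $A_t$, whose entries are called *gates*; DeltaNet [18] does not. When the transitions are diagonal, the states never interact, so $M$ is a sum of $N$ one-state mixers, which we call *modes*.

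Can every mixer be written as a sum of $N$ modes of moderate size? Three examples with $N=2$ show what is at stake. First, suppose every $A_t$ is a rotation by an angle $\phi$. It typically has no real eigenvector, but
$$\cos((t-s)\phi)=\cos t\phi\,\cos s\phi+\sin t\phi\,\sin s\phi$$
is a sum of two modest modes. A basis that moves can do what a fixed basis cannot.

Second, suppose every $A_t$ is a Jordan block with eigenvalue $1/2$. The same trick gives
$$(t-s)\,2^{s-t}=t\,2^{s-t}-s\,2^{s-t}.$$
The mixer on the left has norm at most $2$, but the modes on the right have norms proportional to $T$. The diagonal model obtains its answer by subtracting two large numbers.

Third, suppose $A_1$ and $A_2$ are orthogonal projections onto lines, as in DeltaNet. If both are to become diagonal, the basis at time $1$ must contain a vector in the columnspace of $A_1$ and a vector in the nullspace of $A_2$. Those two lines can meet at an arbitrarily small positive angle. Hence exact diagonalization can be arbitrarily ill-conditioned, even when $T=2$.

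This paper shows that a small error cures all such problems at once, however many of them a sequence contains and however its time scales are interleaved.

For time-invariant SSMs, the problem is well known. Gu, Goel, and Ré [8] gave S4 a nondiagonal transition because the eigenvectors of their matrix are exponentially ill-conditioned. Yu, Nigmetov, Morozov, Mahoney, and Erichson [24] recover a complex diagonal model by perturbing the matrix before diagonalizing it. Ran-Milo et al. [16] prove that a *real* diagonal time-invariant model can need $\Omega(T)$ states to follow an oscillation, and exponentially large size or weights to implement a delay. They suggest extending this theory to selective models.

For time-varying SSMs, the theory has concerned exact representation. Dao and Gu [2] identify mixers with semiseparable matrices, which have exact encodings of size $O(NT)$ [15]. Hu et al. [9] express diagonal SSMs as sums of modes and characterize the mixers that have a single masked-attention form. Rochau [17] studies when one fixed basis diagonalizes all the transitions, and what windows of the input an equivalent diagonal model needs otherwise. To our knowledge, it has been open whether an arbitrary mixer has a well-conditioned diagonal approximation with the same number of states.

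## 2 Notation

Intervals of times such as $[a,b]$ and $(a,b]$ are sets of integers. All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a matrix of spectral norm at most $1$.

A *chain* is a sequence $A_1,\ldots,A_T$ of $N\times N$ matrices. We adopt the conventions $A_0=A_{T+1}=0$, and we write
$$A_{t:s}=A_tA_{t-1}\cdots A_{s+1},\qquad A_{s:s}=I,\qquad -1\le s\le t\le T+1.$$
A chain is *generic* if all the leading principal minors of $A_{T:0}$ are nonzero. The matrices of a generic chain are invertible. Generic chains are dense among all chains, and also among chains of contractions.

The inputs and outputs of an SSM may be vectors of any dimensions, so $M$ is block lower triangular. Its *Hankel block* at time $c$ is $M^{[c]}=(M_{ts})_{t\ge c\ge s}$. We say $M$ is *$N$-semiseparable* if every Hankel block has rank at most $N$. An $N$-state mixer is $N$-semiseparable, because $M^{[c]}$ factors through $h_c$. The converse holds by Lemma 13 in Appendix A. Thus a *mode* is a $1$-semiseparable matrix, and the sums of $m$ modes are exactly the mixers of diagonal SSMs with $m$ states.

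An *$(m,\epsilon,K)$-decomposition* of $M$ is a list of modes $M^{(1)},\ldots,M^{(m)}$ such that
$$\Big\|M-\sum_{k=1}^mM^{(k)}\Big\|\le\epsilon\|M\|\qquad\text{and}\qquad\|M^{(k)}\|\le K\|M\|\ \text{ for every }k.$$
The number $K$ measures how much the modes cancel each other.

## 3 A Summary of our Results

Our main result (Theorem 8) is that every $N$-state mixer has an $(N,\epsilon,K)$-decomposition with $K=O(N^{9/2}(N+1/\epsilon))$. The table compares it with two standard decompositions. The first is reviewed in Section 4.1. The second bisects time recursively and takes a singular value decomposition of each resulting block.

| Decomposition | Number of modes | Error | $K$ |
|---|---|---|---|
| Barcode | $N$ | $0$ | no bound |
| Recursive bisection | $O(N\log T)$ | $0$ | $1$ |
| Theorem 8 | $N$ | $\epsilon$ | $O(N^{9/2}(N+1/\epsilon))$ |

The factor $1/\epsilon$ is necessary already for $N=2$ (Theorem 9). We do not know the best exponent of $N$, and we have not tried to make the constant small. In exact arithmetic, a local search finds the decomposition in polynomial time (Theorem 10).

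Theorem 8 concerns which mixers a diagonal model can *represent*. It does not say that a layer can compute the diagonal coefficients from the current token, so it is consistent with the known limits of diagonal layers on state tracking [11]. Indeed, even unlimited computation on all past tokens does not suffice. Theorem 11 gives the tradeoff between states and lookahead, tight up to a logarithmic factor.

The proof of Theorem 8 has three steps.

- We perturb the chain at chosen *sites* so as to maximize a product of minors. At the maximum, the projectors of a diagonalizing basis are bounded as seen from every site (Section 4).
- We let each site move information only from directions that are about to die to directions that were recently born. Such perturbations do not accumulate (Section 5.2).
- We choose $O(N^2)$ families of sites that together control the whole of each projector (Section 5.3).

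## 4 Flow Bases and How to Keep Them Well Conditioned

### 4.1 Exact Diagonalization and Barcodes

For every chain there are invertible matrices $S_0,\ldots,S_T$ such that each $S_t^{-1}A_tS_{t-1}$ is a 0–1 matrix with at most one $1$ in each row and each column. This is the interval decomposition of Gabriel [5], familiar from persistent homology [26]. Each basis vector is born at some time, is carried to other basis vectors for a while, and then dies. The lifetimes form the *barcode*. As every state space has dimension $N$, each step starts as many intervals as it ends. If we give each new interval a coordinate that has just been vacated, the transitions become diagonal. Hence every mixer is exactly a sum of $N$ modes.

Shewchuk and Bhattacharya [19] construct these *flow bases* for real matrices by intersecting two nested families of subspaces, one pushed forward from the past and one pulled back from the future. We use the same kind of construction for invertible transitions. Its conditioning depends on the angles between the two families, and our task is to keep all those angles open at all times. We will see that the angles are governed by the distance to the zeros of certain minors.

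### 4.2 A Point Far from the Zeros of Many Polynomials

Let $G=(G_v)$ be a finite list of matrix variables of any sizes. A *rank-one line* is obtained by replacing a single $G_v$ with $G_v+z\,uw^\top$, where $u$ and $w$ are unit vectors and $z$ varies over $\mathbb R$. The constants in the following lemma do not depend on the number of matrices. The device of maximizing a polynomial and then applying Bernstein's inequality comes from the polynomial approach to plank theorems [14, 6].

**Lemma 1.** *Let $f_1,\ldots,f_N$ be nonzero polynomials in $G$, each affine on every rank-one line. There is a point $G$ with every $\|G_v\|\le4$ at which every $f_k$ is nonzero and*
$$|df_k/dz|\le2N\,|f_k(G)|$$
*along every rank-one line through $G$.*

*Proof.* We maximize
$$\Psi(G)=\prod_{k=1}^N|f_k(G)|\Big/\prod_v\det(I+G_v^\top G_v)^N.$$
Suppose $\Psi(G)>0$ and some $G_v$ has a singular value $\sigma>4$. Replacing $\sigma$ with a variable $z$ traces a rank-one line. On it, $\Psi=|p(z)|/(1+z^2)^N$ for a polynomial $p$ of degree at most $N$. Let $\mu$ be the maximum of $|p(z)|$ over $|z|\le1$. Chebyshev's bound on the growth of polynomials gives $|p(\sigma)|\le(2\sigma)^N\mu$. Hence $\Psi(G)\le(2/\sigma)^N\mu<2^{-N}\mu$, whereas $\Psi\ge2^{-N}\mu$ at some $z$ with $|z|\le1$. So we can remove the large singular values one by one, increasing $\Psi$ each time. Therefore $\Psi$ attains its global maximum, which is positive, at a point with every $\|G_v\|\le4$.

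Consider a rank-one line $G_v(z)$ through that point, and let $Y(z)=I+G_v(z)^\top G_v(z)$. By the Cauchy–Binet formula, $\det Y(z)$ is $1$ plus the sum of the squares of all the minors of $G_v(z)$. Each minor is affine in $z$, and some entry is not constant, so
$$\det Y(z)=a\,((z-z_0)^2+b^2)$$
for some $z_0$ and some $a,b>0$. Evaluating derivatives at $z_0$, we have
$$\frac2{b^2}=(\log\det Y)''=\operatorname{tr}(Y^{-1}Y'')-\operatorname{tr}\big((Y^{-1}Y')^2\big)\le2\,w^\top Y^{-1}w\le2.$$
Thus $b\ge1$.

Now let $p(z)$ be the product of the $f_k$ on this line, and substitute $z=z_0+b\tan\phi$. Then $\Psi$ is proportional to $|g(\phi)|$, where
$$g(\phi)=p(z_0+b\tan\phi)\cos^{2N}\phi$$
is a trigonometric polynomial with period $\pi$ and degree at most $2N$. Bernstein's inequality states that $\max|g'|\le2N\max|g|$. So every zero of $g$ is at distance at least $1/(2N)$ from the angle corresponding to $z=0$, where $|g|$ is maximal. As $dz/d\phi\ge1$, no $f_k$ has a zero with $|z|<1/(2N)$. The claim follows because $f_k$ is affine in $z$. ∎

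### 4.3 Minors and Projectors

For now, a *site* $v$ consists of a time $c_v\in[0,T]$, a matrix $R_v$ with $N$ rows, and a matrix $O_v$ with $N$ columns. Given finitely many sites and matrices $G_v$ of compatible sizes, define the *perturbed chain* by
$$Z_c=\sum_{v:\,c_v=c}R_vG_vO_v,\qquad\tilde A_t=(I+Z_t)A_t.\tag{4.1}$$

Suppose invertible matrices $S_0,\ldots,S_T$ satisfy $S_t=\tilde A_tS_{t-1}$. Let $E_k$ be the orthogonal projector onto the first $k$ coordinates, with $E_0=0$, and define
$$\Pi_t^k=S_tE_kS_t^{-1},\qquad\pi_t^k=\Pi_t^k-\Pi_t^{k-1}.$$
The projectors $\pi_t^1,\ldots,\pi_t^N$ have rank one and sum to $I$. As $\tilde A_{t:s}=S_tS_s^{-1}$,
$$\Pi_t^k\tilde A_{t:s}=\tilde A_{t:s}\Pi_s^k.\tag{4.2}$$

Let $\hat S_t$ be $S_t$ with its columns scaled to unit length. Then $\hat S_t^{-1}\tilde A_t\hat S_{t-1}$ is a positive diagonal matrix, and row $k$ of $\hat S_t^{-1}$ has norm $\|\pi_t^k\|$. Hence
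$$\|\hat S_t\|\,\|\hat S_t^{-1}\|\le N\max_k\|\pi_t^k\|.\tag{4.3}$$

**Lemma 2.** *Given a generic chain, finitely many sites, and $\delta>0$, there are matrices $G_v$ with $\|G_v\|\le\delta$ and invertible matrices $S_t=\tilde A_tS_{t-1}$ such that every $I+Z_c$ is invertible and*
$$\big\|O_v(I+Z_{c_v})^{-1}\Pi^k_{c_v}R_v\big\|\le8N/\delta\qquad\text{for all $v$ and $k$.}$$

*Proof.* Let $f_k$ be the $k$th leading principal minor of $W=\tilde A_{T:0}(I+Z_0)$. It is nonzero at $G=0$. Along a rank-one line, $W$ changes by $z$ times a fixed matrix of rank at most one, so $f_k$ is affine in $z$. Choose $G$ by applying Lemma 1 to the variables $4G_v/\delta$. Then $\|G_v\|\le\delta$ and $|df_k/dz|\le(8N/\delta)|f_k|$.

All the leading principal minors of $W$ are nonzero. Hence every factor of $W$ is invertible, and $W=LU$ with $L$ lower triangular and $U$ upper triangular. Set $S_c=\tilde A_{c:0}(I+Z_0)U^{-1}$, so that $\tilde A_{T:c}=LS_c^{-1}$.

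Let $c=c_v$. Adding $z\,uw^\top$ to $G_v$ changes $W$ to
$$L\Big(I+z\,S_c^{-1}R_vu\;w^\top O_v(I+Z_c)^{-1}S_c\Big)U.$$
A leading principal minor of this product is the product of the corresponding minors of its three factors. So $f_k$ is multiplied by
$$1+z\,w^\top O_v(I+Z_c)^{-1}\Pi_c^kR_vu.$$
The coefficient of $z$ has magnitude at most $8N/\delta$ for all unit vectors $u$ and $w$. ∎

The simplest choice of sites already gives a theorem.

**Theorem 3.** *For every chain and every $0<\delta\le1$, there are matrices $Z_t$ with $\|Z_t\|\le\delta$ and invertible matrices $\hat S_t$ with condition numbers at most $32N^2/\delta$ such that every $\hat S_t^{-1}(I+Z_t)A_t\hat S_{t-1}$ is diagonal and nonnegative.*

*Proof.* For a generic chain, place one site at each time, with $R_v=O_v=I$. Lemma 2 gives $\|\Pi_t^k\|\le16N/\delta$, hence $\|\pi_t^k\|\le32N/\delta$, and (4.3) applies. For any other chain, take a limit of generic chains. The matrices $Z_t$, $\hat S_t$, and $\hat S_t^{-1}$ stay bounded, so they converge along a subsequence. ∎

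### 4.4 Connections with Davies' Conjecture and Integral Separation

Davies [3] conjectured that every matrix is near one with well-conditioned eigenvectors. Banks, Kulkarni, Mukherjee, and Srivastava [1] proved it, obtaining condition number $O(N^{3/2}/\delta)$ from a complex Gaussian perturbation. Theorem 3 is an analogue for real sequences. It does not follow from diagonalizing each $A_t$ separately, because consecutive matrices must share a basis.

A qualitative counterpart is known for differential equations. Millionshchikov [12] proved that integrally separated systems, which have bounded diagonalizing changes of variables, are dense. The columns of $S_t$ are finite-time versions of covariant Lyapunov vectors, which Kuptsov and Parlitz [10] also compute with an LU factorization. What Theorem 3 adds is a polynomial bound that holds at every time for every chain.

Theorem 3 is not enough for our purpose, though. An error of $\delta$ at every step can become an error of order $T\delta$ in a product, so we would have to shrink $\delta$ as $T$ grows. The next section finds better sites.

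## 5 The Soft Barcode of a Chain of Contractions

Throughout this section, every $A_t$ is a contraction.

### 5.1 Births and Deaths

A contraction can weaken a direction without annihilating it, so births and deaths become matters of degree. We measure them with the defect operators of dilation theory [21],
$$P_t=(I-A_tA_t^\top)^{1/2}\qquad\text{and}\qquad Q_t=(I-A_{t+1}^\top A_{t+1})^{1/2}.$$
The *soft barcode* is the block lower triangular matrix $\Omega$ with
$$\Omega_{ts}=Q_tA_{t:s}P_s,\qquad0\le s\le t\le T.$$
If the transitions are diagonal 0–1 matrices, then $\|\Omega_{ts}\|_F^2$ counts the copies of $[s,t]$ in the barcode.

For intervals $\mathcal I\subseteq[0,c]$ and $\mathcal J\subseteq[c,T]$, define a row of blocks and a column of blocks,
$$R_c^{\mathcal I}=[A_{c:s}P_s]_{s\in\mathcal I}\qquad\text{and}\qquad O_c^{\mathcal J}=[Q_tA_{t:c}]_{t\in\mathcal J}.$$
The first describes the part of the state at time $c$ that was born during $\mathcal I$. The second describes the part that will die during $\mathcal J$. Their Gram matrices telescope:
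$$\begin{aligned}R_c^{(a,b]}\big(R_c^{(a,b]}\big)^\top&=A_{c:b}A_{c:b}^\top-A_{c:a}A_{c:a}^\top,\\\big(O_c^{[a,b)}\big)^\top O_c^{[a,b)}&=A_{a:c}^\top A_{a:c}-A_{b:c}^\top A_{b:c}.\end{aligned}\tag{5.1}$$
In particular, $R_c^{[0,c]}$ has orthonormal rows, $O_c^{[c,T]}$ has orthonormal columns, and all these matrices are contractions.

**Lemma 4.** $\|\Omega\|\le2$.

*Proof.* Given $\xi_0,\ldots,\xi_T$, set $\xi_{T+1}=0$, $g_0=\xi_0$, and $g_{t+1}=A_{t+1}g_t+P_{t+1}\xi_{t+1}$. Then $(\Omega\xi)_t=Q_tg_t$ and $g_{T+1}=0$. The matrix
$$\begin{bmatrix}A_{t+1}&P_{t+1}\\Q_t&-A_{t+1}^\top\end{bmatrix}$$
is orthogonal, as a singular value decomposition of $A_{t+1}$ shows. Apply it to $(g_t,\xi_{t+1})$ and sum the squared norms over $t\in[0,T]$. This gives $\sum_t\|Q_tg_t-A_{t+1}^\top\xi_{t+1}\|^2=\|\xi\|^2$. The triangle inequality gives $\|\Omega\xi\|\le2\|\xi\|$. ∎

### 5.2 Perturbations That Do Not Accumulate

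From now on, a site $v$ is specified by an interval $\mathcal I_v$ that ends at $c_v$ and an interval $\mathcal J_v$ that begins at $c_v$. Its matrices are $R_v=R_{c_v}^{\mathcal I_v}$ and $O_v=O_{c_v}^{\mathcal J_v}$. A *sheet* is a set of sites whose intervals $\mathcal I_v$ are pairwise disjoint and whose intervals $\mathcal J_v$ are pairwise disjoint.

A piece of information dies only once, so a sheet can pick it up only once. That is why the error in the next lemma depends on the number of sheets and not on the number of sites.

**Lemma 5.** *Suppose the sites are partitioned into $H$ sheets, and every $\|G_v\|\le\delta\le1/(16H)$. The perturbed chain (4.1) has the following properties.*

*(a) $\|Z_c\|\le H\delta$ and $\|\tilde A_{t:s}-A_{t:s}\|\le2H\delta$ for all $c$ and all $0\le s\le t\le T$.*

*(b) The lower triangular matrix with blocks $\tilde\Omega_{ts}=Q_t\tilde A_{t:s}P_s$ satisfies $\|\tilde\Omega-\Omega\|\le32H\delta$.*

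*(c) The column $\tilde O_c=[Q_t\tilde A_{t:c}]_{t\ge c}$ and the row $\tilde R_c=[\tilde A_{c:s}P_s]_{s\le c}$ have norms at most $2$.*

*Proof.* A sheet has at most one site at each time, so $\|Z_c\|\le H\delta$.

We define block matrices indexed by sites, in which every unspecified block is zero.

- $\mathcal G$ is block diagonal, with blocks $G_v$.
- $\mathcal F$ has blocks $\mathcal F_{vw}=O_vA_{c_v:c_w}R_w$ for $c_w<c_v$.
- $\mathcal O_s$ is a column with blocks $O_vA_{c_v:s}$ for $c_v>s$.
- $\mathcal R_t$ is a row with blocks $A_{t:c_v}R_v$ for $c_v\le t$.

Expanding the product $\tilde A_{t:s}$ gives one term for each sequence of sites whose times increase strictly within $(s,t]$. Thus
$$\tilde A_{t:s}-A_{t:s}=\mathcal R_t\mathcal N\mathcal O_s,\qquad\text{where}\quad\mathcal N=\mathcal G\sum_{n\ge0}(\mathcal F\mathcal G)^n.\tag{5.2}$$
If $t<s$ there is no such sequence, and $\mathcal R_t\mathcal N\mathcal O_s=0$.

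Within one sheet, the nonzero blocks of $\mathcal O_s$ are disjoint sets of rows of $O_s^{[s,T]}$. Hence $\|\mathcal O_s\|\le\sqrt H$. Symmetrically, $\|\mathcal R_t\|\le\sqrt H$.

The remaining estimates use an operation we call *erasing*. Give each block row and each block column of a matrix at most one label, and zero every block whose row and column have the same label. Up to a permutation, the erased part is a direct sum of submatrices. So erasing at most doubles the norm.

Let $\mathcal O$ be the matrix whose block columns are $\mathcal O_sP_s$. Its rows from one sheet are indexed by times $t\in\mathcal J_v$, and their blocks are $\Omega_{ts}$ if $s<c_v$ and zero otherwise. As $\Omega$ is lower triangular, we obtain them from rows of $\Omega$ by erasing the blocks with $s$ and $t$ in the same $\mathcal J_v$. By Lemma 4 they have norm at most $4$, so $\|\mathcal O\|\le4\sqrt H$.

Likewise, let $\mathcal R$ have block rows $Q_t\mathcal R_t$. We obtain its columns from one sheet by erasing the blocks of $\Omega$ with $s\in\mathcal I_w$ and $t\in\mathcal I_w\setminus\{c_w\}$. So $\|\mathcal R\|\le4\sqrt H$.

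Now take the rows of $\mathcal F$ from one sheet and its columns from one sheet. For $t\in\mathcal J_v$ and $s\in\mathcal I_w$, the block is $\Omega_{ts}$ if $c_w<c_v$ and zero otherwise. The condition $c_w<c_v$ holds exactly when $s<c_v$ and $c_v\notin\mathcal I_w$. So we start from the rows of $\mathcal O$ for the first sheet and erase once more, labeling a row in $\mathcal J_v$ with the site $w$, if any, for which $c_v\in\mathcal I_w$. The result has norm at most $8$.

It follows that $\|\mathcal F\|\le8H$, hence $\|\mathcal F\mathcal G\|\le1/2$ and $\|\mathcal N\|\le2\delta$. Now (5.2) gives (a). It also gives $\tilde\Omega-\Omega=\mathcal R\mathcal N\mathcal O$, which implies (b). Finally, $\tilde O_c$ and $\tilde R_c$ differ from contractions by submatrices of $\mathcal R\mathcal N\mathcal O_c$ and $\mathcal R_c\mathcal N\mathcal O$, whose norms are at most $8H\delta\le1$. ∎

### 5.3 Checkpoints

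A chain can contain arbitrarily many time scales, and we cannot afford a sheet for each. We organize the sheets by the amount of surviving information instead. Define the *soft rank*
$$\rho(t,s)=\|A_{t:s}\|_F^2.$$
It lies between $0$ and $N$, and it cannot increase when the interval $[s,t]$ grows.

Let $\eta=1/(60N)$ and $\Lambda=64N^2$. For each *level* $\ell\in[0,\Lambda]$, define a sequence of times greedily, starting with $\tau_0=-1$. Let $\tau_{j+1}$ be the least $t\in(\tau_j,T]$ such that $\rho(t+1,\tau_j)<\ell\eta$, or $T+1$ if there is none. The times $\tau_j$ in $[0,T]$ are the *checkpoints* of level $\ell$. Level $0$ has no checkpoints. At level $\Lambda$ every time is a checkpoint, because $\Lambda\eta>N$. The greedy rule implies that
$$\rho(\tau_{j+1},\tau_j)\ge\ell\eta\quad\text{if }\tau_{j+1}\ge\tau_j+2,\tag{5.3}$$
$$\rho(\tau_{j+2},\tau_j)<\ell\eta\quad\text{if }\tau_{j+1}\le T.\tag{5.4}$$

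At each checkpoint $\tau_j$ of each level, we place a site with $\mathcal I=(\tau_{j-1},\tau_j]$ and $\mathcal J=[\tau_j,\tau_{j+4})$. Grouping these *checkpoint sites* by their level and by $j$ modulo $4$ gives $H=4\Lambda=256N^2$ sheets.

The next lemma says that the checkpoint sites control any sequence of matrices that nearly commutes with the chain. Its proof distinguishes intervals with few checkpoints from intervals over which the soft rank is nearly constant, a dichotomy reminiscent of Simon's factorization forests [20].

**Lemma 6.** *Let $X_0,\ldots,X_T$ be $N\times N$ matrices, and let $\kappa=\max_t\|X_t\|_F$ and $\gamma=1/(80N)$. Suppose that*
$$\|X_tA_{t:s}-A_{t:s}X_s\|_F\le\gamma\kappa\qquad\text{for all }0\le s\le t\le T,$$
*and that $\|O_vX_{c_v}R_v\|_F\le\beta$ for every checkpoint site $v$. Then $\kappa\le36N\beta$.*

*Proof.* Choose $c$ with $\|X_c\|_F=\kappa$. Give each pair $(s,t)$ with $0\le s\le c\le t\le T$ the *mass* $\|Q_tA_{t:c}X_cA_{c:s}P_s\|_F^2$. The total mass is $\|O_c^{[c,T]}X_cR_c^{[0,c]}\|_F^2=\kappa^2$.

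A *box* is a triple $(\mathcal I,y,\mathcal J)$ with intervals $\mathcal I\subseteq[0,y]$ and $\mathcal J\subseteq[y,T]$. Its *weight* is $w=\|O_y^{\mathcal J}X_yR_y^{\mathcal I}\|_F$, and it *covers* the pairs in $\mathcal I\times\mathcal J$.

We claim that a box covers mass at most $(w+\gamma\kappa)^2$. Let $\mathcal I'=\mathcal I\cap[0,c]$ and $\mathcal J'=\mathcal J\cap[c,T]$. The mass covered is $\|O_c^{\mathcal J'}X_cR_c^{\mathcal I'}\|_F^2$. If $y\ge c$, then
$$O_c^{\mathcal J'}X_cR_c^{\mathcal I'}-O_y^{\mathcal J'}X_yR_y^{\mathcal I'}=O_y^{\mathcal J'}(A_{y:c}X_c-X_yA_{y:c})R_c^{\mathcal I'}.$$
If $y<c$, the same difference equals $O_c^{\mathcal J'}(X_cA_{c:y}-A_{c:y}X_y)R_y^{\mathcal I'}$. In both cases its Frobenius norm is at most $\gamma\kappa$, which proves the claim.

Now we cover every pair $(s,t)$. Let $\ell\ge1$ be the least level that has a checkpoint in $[s,t]$, and let $\tau_i,\ldots,\tau_j$ be its checkpoints there. Let $h$ be the index for which $\tau_h\le c<\tau_{h+1}$ at that level. Then $i\le h+1$ and $j\ge h$.

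Suppose first that $j\le i+3$. Then the site at $\tau_i$, regarded as a box, covers $(s,t)$. Its weight is at most $\beta$. As $i\in[h-3,h+1]$, this case uses at most five boxes per level.

Suppose instead that $j\ge i+4$. The interval $[s,t]$ has no checkpoint of level $\ell-1$, so it lies strictly between two consecutive times $a<b$ of that level's sequence. These two times depend only on $\ell$ and $c$. By (5.3), $\rho(b,a)\ge(\ell-1)\eta$. Let $q$ be the index in $[i+2,j-2]$ nearest to $h$. The box
$$(\mathcal I,y,\mathcal J)=\big((a,\tau_{q-2}],\ \tau_q,\ [\tau_{q+2},b)\big)$$
covers $(s,t)$. By (5.1), (5.4), and the monotonicity of $\rho$,
$$\|R_y^{\mathcal I}\|_F^2=\rho(\tau_q,\tau_{q-2})-\rho(\tau_q,a)\le\ell\eta-\rho(b,a)\le\eta,$$
$$\|O_y^{\mathcal J}\|_F^2=\rho(\tau_{q+2},\tau_q)-\rho(b,\tau_q)\le\ell\eta-\rho(b,a)\le\eta.$$
So this box has weight at most $\eta\kappa$. As $q\in[h-2,h+3]$, this case uses at most six boxes per level.

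Summing over the boxes gives
$$\kappa^2\le5\Lambda(\beta+\gamma\kappa)^2+6\Lambda(\eta+\gamma)^2\kappa^2\le10\Lambda\beta^2+(12\eta^2+22\gamma^2)\Lambda\kappa^2\le640N^2\beta^2+\kappa^2/2.$$
Hence $\kappa^2\le1280N^2\beta^2\le(36N\beta)^2$. ∎

## 6 The Decomposition into $N$ Modes

### 6.1 The Upper Bound

For $0<\epsilon\le1$, let
$$K(N,\epsilon)=10^9\,N^{9/2}(N+1/\epsilon).$$

**Theorem 7.** *Consider a chain of contractions with soft barcode $\Omega$, and let $K=K(N,\epsilon)$.*

*(a) There is a chain $\tilde A$ with $\|\tilde A_{t:s}-A_{t:s}\|\le\epsilon$ for all $0\le s\le t\le T$, and there are matrices $\hat S_t$ with condition numbers at most $NK$, such that every $\hat S_t^{-1}\tilde A_t\hat S_{t-1}$ is diagonal.*

*(b) There are $N$ modes of norm at most $K$ whose sum is within $\epsilon$ of $\Omega$.*

*Proof.* Assume first that the chain is generic. Let
$$\epsilon_0=\min\{\epsilon/16,\ 1/(320N)\},\qquad H=256N^2,\qquad\delta=\epsilon_0/(2H).$$
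Apply Lemma 2 to the checkpoint sites. By Lemma 5,
$$\|Z_c\|\le\epsilon_0/2,\qquad\|\tilde A_{t:s}-A_{t:s}\|\le\epsilon_0,\qquad\|\tilde\Omega-\Omega\|\le16\epsilon_0\le\epsilon.$$

Fix $k$, and let $X_t=(I+Z_t)^{-1}\Pi_t^k$ and $\kappa=\max_t\|X_t\|_F$. Then $\|\Pi_t^k-X_t\|_F\le\epsilon_0\kappa/2$ and $\|\Pi_t^k\|_F\le1.01\kappa$. By (4.2),
$$\|X_tA_{t:s}-A_{t:s}X_s\|_F\le\epsilon_0\kappa+2.02\,\epsilon_0\kappa\le\kappa/(80N).$$
Each $O_vX_{c_v}R_v$ has rank at most $N$ and norm at most $8N/\delta$. So its Frobenius norm is at most $\beta=8N^{3/2}/\delta=4096N^{7/2}/\epsilon_0$. Lemma 6 gives $\|\Pi_t^k\|\le1.01\cdot36N\beta$ for all $t$ and $k$. Therefore
$$\|\pi_t^k\|\le3\cdot10^5\,N^{9/2}/\epsilon_0\le K/10.$$
Claim (a) follows from (4.3).

For claim (b), write $\tilde\Omega=\sum_k\Omega^{(k)}$, where for $s\le t$,
$$\Omega^{(k)}_{ts}=Q_t\tilde A_{t:s}\pi_s^kP_s=(Q_tS_te_k)(e_k^\top S_s^{-1}P_s)$$
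and $e_k$ is the $k$th coordinate vector. The Hankel block of $\Omega^{(k)}$ at time $c$ is $\tilde O_c\pi_c^k\tilde R_c$. It has rank at most one, and by Lemma 5(c) it has norm at most $4K/10$. Hardy's inequality (Lemma 14 in Appendix B) gives $\|\Omega^{(k)}\|\le8K/10$.

If the chain is not generic, approach it by generic chains of contractions. The soft barcode is continuous in the chain. The matrices $\tilde A_t$, $\hat S_t$, $\hat S_t^{-1}$, and $\Omega^{(k)}$ stay bounded, and a limit of modes is a mode. So both claims pass to the limit along a subsequence. ∎

The restriction to contractions costs us nothing, because every mixer has a realization with contractive transitions. Thus we obtain our main theorem.

**Theorem 8.** *Let $M$ be the mixer of any SSM with $N$ states, of any length. Let $0<\epsilon\le1$ and $K=K(N,\epsilon)$. Then $M$ has an $(N,\epsilon,K)$-decomposition. It is realized by a real diagonal SSM with $N$ states and gates between $0$ and $1$, in which the input and output weights of each state have norm at most $\sqrt{K\|M\|}$ at every time.*

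*Proof.* Scale $M$ so that $\|M\|=1$. By Lemma 13, $M$ has an $N$-state realization in which every $A_t$ is a contraction, $B_tB_t^\top\preceq P_t^2$, and $C_t^\top C_t\preceq Q_t^2$. Hence $B_t=P_tB_t'$ and $C_t=C_t'Q_t$ for some contractions $B_t'$ and $C_t'$, and
$$M=\operatorname{diag}(C_t')\;\Omega\;\operatorname{diag}(B_t').$$
Multiplying by block diagonal contractions maps modes to modes and does not increase norms. So Theorem 7(b) gives the decomposition.

Apply Lemma 13, with one state, to each $M^{(k)}/K$. It yields gates and weights of magnitude at most $1$. Flip the sign of the state at successive times as needed to make the gates nonnegative, and multiply the input and output weights by $\sqrt K$. ∎

### 6.2 The Dependence on $\epsilon$ Is Optimal

We return to the two projections of the Introduction. We make the bad angle slightly too large for an error of $\epsilon$ to close it. We also repeat each projection, so that no perturbation can carry much information through its nullspace.

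**Theorem 9.** *For every sufficiently small $\epsilon>0$, there is a two-state mixer with $T=8$ for which every $(2,\epsilon,K)$-decomposition has $K\ge1/(3240\epsilon)$.*

*Proof.* Let $\zeta=36\epsilon$, and choose unit vectors $u,w\in\mathbb R^2$ with $u^\top w=3\zeta$. Set $B_t=C_t=I$, $A_1=\cdots=A_4=uu^\top$, and $A_5=\cdots=A_8=ww^\top$. Then $M_{ts}=A_{t:s}$ and $\|M\|\le9$.

A $(2,\epsilon,K)$-decomposition has a sum $\tilde M_{ts}=U_tD_{t:s}V_s$, with $2\times2$ matrices $U_t$, $V_s$, and diagonal $D_t$. Every block of $\tilde M$ is within $9\epsilon$ of the same block of $M$. In particular, $\|\tilde M_{ss}^{-1}\|\le2$. Define
$$\hat A_{t:s}=U_tD_{t:s}U_s^{-1}=\tilde M_{ts}\tilde M_{ss}^{-1}.$$
Then $\|\hat A_{t:s}-A_{t:s}\|\le2\|\tilde M_{ts}-A_{t:s}\tilde M_{ss}\|\le\zeta$.

Rescale the states so that each $U_t$ has unit columns, and let $\nu_t=1/|\det U_t|\ge1$. Each row of $U_t^{-1}$ has norm $\nu_t$. As $U_te_ke_k^\top U_t^{-1}=M^{(k)}_{tt}\tilde M_{tt}^{-1}$, we have $\nu_t\le18K$. So it suffices to show that some $\nu_t\ge1/(5\zeta)$. Suppose there is none.

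Split $F=\hat A_{4:0}$ and $G=\hat A_{8:4}$ into the contributions of the two states, $F=F_1+F_2$ and $G=G_1+G_2$. Each one-step matrix $\hat A_{t:t-1}$ is within $\zeta$ of a rank-one projection, so its determinant is $O(\zeta)$. Hence
$$\|F_1\|\,\|F_2\|=|\det F|\,\nu_0\nu_4=O(\zeta^2).$$
As $\|F\|=1+O(\zeta)$, one of $F_1,F_2$ has norm $1+O(\zeta)$ and the other has norm $O(\zeta^2)$. The same holds for $G_1,G_2$.

Now $GF=G_1F_1+G_2F_2$ and $\|G_kF_k\|=\|G_k\|\,\|F_k\|/\nu_4$. If the large parts of $F$ and $G$ belong to different states, then $\|GF\|=O(\zeta^2)$. If they belong to the same state, then $\|GF\|\ge5\zeta-O(\zeta^2)$. But $\|A_{8:0}\|=3\zeta$, so $2\zeta\le\|GF\|\le4\zeta$. For small $\zeta$, this is a contradiction. ∎

## 7 Computing the Decomposition

Lemma 1 uses a global maximum, but a rough local maximum does nearly as well. In this section we assume exact real arithmetic. We treat two tasks as primitives: computing a singular value decomposition, and maximizing the magnitude of a rational function of one variable with degree $O(N)$.

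**Theorem 10.** *An $(N,2\epsilon,4K(N,\epsilon))$-decomposition of an $N$-state mixer $M$ can be computed with a number of operations polynomial in the size of $M$, in $N$, and in $\log(1/\epsilon)$.*

*Proof.* Scale $M$ to norm $1$ and compute the realization of Lemma 13. Raise every singular value of every $A_t$, $t\in[1,T]$, to at least $\sigma_0=\epsilon/(T+2)^2$. This moves each $A_t$, $P_t$, and $Q_t$ by at most $\sigma_0$, so it moves $\Omega$ by at most $\epsilon$. Apply an orthogonal change of basis at time $T$ to make $A_{T:0}$ upper triangular. Its diagonal entries have magnitude at least $\sigma_0^T$, so the chain is generic.

Build the checkpoint sites, and consider $\Psi$ as a function of the variables $8G_v/\delta$. At zero, $\Psi\ge\sigma_0^{TN^2}$. At its global maximum, Lemmas 1 and 5 give $\|W\|\le2$, so $\Psi\le2^{N^2}$ everywhere.

Starting from zero, repeat the following two steps until neither applies.

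- If a variable has a singular value greater than $8$, maximize $\Psi$ along the corresponding rank-one line.
- If $|df_k/dz|>4N|f_k|$ along some rank-one line, maximize $\Psi$ along that line. Such a line is found from a singular value decomposition of the gradient of $f_k$ with respect to one variable.

The estimates in the proof of Lemma 1 show that each step at least doubles $\Psi$. In the first, Chebyshev's bound gives a factor of at least $2^N$. In the second, $g$ has a zero within $1/(4N)$ of the current angle, so Bernstein's inequality shows that $|g|$ is at most half its maximum. Hence there are at most $N^2(1+T\log_2(1/\sigma_0))$ steps.

At termination, Lemma 2 holds with $32N/\delta$ in place of $8N/\delta$. The proofs of Theorems 7 and 8 then go through with $4K$ in place of $K$. ∎

## 8 The Price of Not Looking Ahead

Our basis at time $t$ depends on the transitions after time $t$. Is that necessary? A *converter with lookahead $\lambda$* is any deterministic rule that computes the coefficients of a real diagonal SSM at each time $t$ from the coefficients of a given SSM at times up to $t+\lambda$. It knows $N$ and $T$, and it has unlimited computing power.

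The obstacle is that a nondiagonal transition can reweight an input after the input has been stored. Once a diagonal model has added two inputs into one state, their ratio in that state is fixed.

**Theorem 11.** *Consider $N$-state SSMs with scalar inputs and outputs, where $N\ge2$ and $T+1\ge N+\lambda$.*

*(a) Some converter with lookahead $\lambda$ always produces an $(m,\epsilon,K(N,\epsilon))$-decomposition with $m\le N+2NT/(N+\lambda)$.*

*(b) Suppose a converter with lookahead $\lambda$ produces an $(m,1/8,K)$-decomposition, with $K\ge1$, whenever the given transitions are contractions. Then*
$$m\ge\frac n{7\log_2(3nK)},\qquad\text{where}\quad n=(N-1)\Big\lfloor\frac{T+1}{N+\lambda}\Big\rfloor.$$

*Proof.* (a) Cut time into chunks of length $\lambda+1$. The converter sees a whole chunk from its first step. Apply Theorem 8 to the diagonal block of $M$ for each chunk. All these blocks can share $N$ states, which are reset by zero gates between chunks.

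It remains to carry information out of each chunk but the last. Let the chunk end at time $c$, and let $\Gamma=[A_{c:s}B_s]_s$, with $s$ ranging over the chunk. For each vector $u$ in an orthonormal basis of the rowspace of $\Gamma$, use a new state with gate $1$. It accumulates the inner product of $u$ with the chunk's inputs, and it is read at each time $t>c$ with weight $C_tA_{t:c}\Gamma u$. Its mode is a submatrix of $M$ times $uu^\top$, so it has norm at most $\|M\|$. These modes reproduce the rest of $M$ exactly. They number at most $\min\{N,\lambda+1\}\,T/(\lambda+1)\le2NT/(N+\lambda)$.

(b) For each sign vector $\sigma\in\{-1,1\}^n$, we build an SSM that runs for $n/(N-1)$ rounds of $N+\lambda$ steps each. The first $N-1$ steps of round $j$ write their inputs into coordinates $2,\ldots,N$, with identity transitions. The next $\lambda$ steps do nothing. The last step applies the contraction whose only nonzero row is its first,
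$$\Big(\sqrt{(j-1)/j},\ \ \sigma^{(j)}/\sqrt{j(N-1)}\Big),$$
where $\sigma^{(j)}$ is the $j$th group of $N-1$ signs. The only nonzero output is the first coordinate at the final step $t^*$ of the final round.

Let $s_1<\cdots<s_n$ be the writing times. The nonzero entries of $M$ are $M_{t^*s_i}=\sigma_i/\sqrt n$, so $\|M\|=1$. The converter's coefficients through time $s_i$ depend only on the signs of earlier rounds.

Let $w_{ki}=\sqrt n\,M^{(k)}_{t^*s_i}$. Then $|w_{ki}|\le K\sqrt n$ and $\sum_i(\sigma_i-\sum_kw_{ki})^2\le n/64$. So $|\sigma_i-\sum_kw_{ki}|<1/2$ for all but at most $n/16$ indices $i$.

We use the converter to compress $\sigma$. For each state $k$, record the first index $i_k$ with $|w_{ki_k}|\ge1/(4m)$, or record that there is none. Also record $w_{ki_k}$ to within $1/(16m^2K\sqrt n)$. Let $b_t$ and $d_t$ be the input weight and gate of state $k$. For $i\ge i_k$,
$$\frac{w_{ki}}{w_{ki_k}}=\frac{b_{s_i}}{b_{s_{i_k}}\prod_{s_{i_k}<t\le s_i}d_t}.$$
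The denominator is nonzero because $w_{ki_k}\ne0$. The ratio has magnitude at most $4mK\sqrt n$, and it is determined by the signs of rounds earlier than that of $s_i$.

A decoder who knows those signs can therefore estimate each $w_{ki}$ to within $1/(4m)$, using the estimate $0$ if $i<i_k$ or if $i_k$ does not exist. The sign of the sum of these estimates is $\sigma_i$ for all but at most $n/16$ indices. We record the set of exceptions too, for which there are at most $2^{0.34n}$ possibilities by the binary entropy bound. Now the decoder recovers $\sigma$ round by round. Hence
$$2^n\le2^{0.34n}\big((n+1)(32m^2K^2n+1)\big)^m.$$
If $m\ge n$, there is nothing to prove. Otherwise the right side is at most $2^{0.34n}(3nK)^{4m}$, and the bound follows. ∎

For example, take $N=2$ and $\lambda=0$. A causal converter with polynomially bounded modes needs $\Omega(T/\log T)$ states, nearly enough to store every input. A converter that sees the whole sequence needs two.

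## 9 Applications to Precision, Complex Gates, and Residual Streams

The bound on cancellation lets us store the diagonal model with a precision that does not grow with the sequence length.

**Corollary 12.** *Every $N$-state mixer $M$ is within $2\epsilon\|M\|$ of the mixer of a real diagonal $N$-state SSM whose gates lie in $\{0\}\cup\{1,\frac12,\frac14,\ldots\}$ and whose weights have mantissas of $O(\log(2N/\epsilon))$ bits.*

*Proof.* Take a mode from Theorem 8, with blocks $c_td_{t:s}b_s^\top$. Rescale its state at each time by a factor $r_t$ with $1/2<r_t\le1$, chosen successively so that the new gate $r_td_t/r_{t-1}$ is zero or a power of two. The new gate is less than $2$, hence at most $1$, and the mode is unchanged.

The norm of the mode equals the norm of the nonnegative matrix with entries $\|c_t\|\,d_{t:s}\,\|b_s\|$. Hence rounding the weights with relative error $\theta\le1$ moves the mode by at most $(2\theta+\theta^2)K\|M\|$. Choose $\theta=\epsilon/(3NK)$. ∎

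Lookahead is free when the given coefficients are known in advance, and we close with two such settings.

The first is a time-invariant SSM. A complex SSM with $n$ states is a real SSM with $2n$ states, and a delay of $d$ steps is an SSM with $d+1$ states. Theorem 8 approximates both by real diagonal models whose coefficients depend only on the position. These models have no additional states, and their weights are polynomial in $N$, $\|M\|$, and $1/\epsilon$. So both separations of Ran-Milo et al. [16] disappear when the coefficients may vary with position, even for targets with dense or defective transitions. Whether a particular selection mechanism can generate those coefficients is a separate question.

The second is a network with static hyper-connections [25], which keeps $N$ residual streams and mixes them with a learned matrix at every layer. The input to each layer is a linear combination of the outputs of earlier layers. The coefficients form an $N$-state mixer, with depth in the role of time. By Theorem 8, $N$ gated streams that never mix reproduce these coefficients to relative error $\epsilon$, with a cancellation factor independent of the depth.

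## Appendix A. Contractive Realizations

The following lemma is standard in the theory of time-varying systems [4]. We include a proof, which measures a state by Willems' required supply [22].

**Lemma 13.** *If $M$ is $N$-semiseparable and $\|M\|\le1$, then $M$ is the mixer of an $N$-state SSM that satisfies*
$$A_tA_t^\top+B_tB_t^\top\preceq I\qquad\text{and}\qquad A_{t+1}^\top A_{t+1}+C_t^\top C_t\preceq I\qquad\text{for all }t\in[0,T].$$

*Proof.* Let the state space at time $c$ be the columnspace of $M^{[c]}$, whose elements are output sequences $(y_c,\ldots,y_T)$. Let $C_c$ return the first block of such a sequence, let $A_{c+1}$ delete that block, and let $B_cx_c=(M_{tc}x_c)_{t\ge c}$. These maps realize $M$.

For an input $x$ supported on $[0,c]$, let
$$e_c(x)=\|x\|^2-\sum_{t<c}\|(Mx)_t\|^2.$$
As $\|M\|\le1$, we have $e_c(x)\ge\|M^{[c]}x\|^2$. So $|h|_c^2=\min\{e_c(x):M^{[c]}x=h\}$ defines a Euclidean norm on the state space, with $|h|_c\ge\|h\|$. Appending $x_{c+1}$ to a minimizing input shows that
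$$|A_{c+1}h+B_{c+1}x_{c+1}|_{c+1}^2+\|C_ch\|^2\le|h|_c^2+\|x_{c+1}\|^2.$$
At the two ends, $|B_0x_0|_0\le\|x_0\|$ and $\|C_Th\|\le|h|_T$. Choose orthonormal bases for these norms, and pad the matrices with zeros to reach dimension $N$. Both inequalities follow. ∎

## Appendix B. Hardy's Inequality for a Mode

The following is the discrete form of the weighted Hardy inequality [13].

**Lemma 14.** *Suppose a block lower triangular matrix has blocks $a_tb_s^\top$ for $s\le t$, where $a_t$ and $b_s$ are vectors. If all its Hankel blocks have norm at most $h$, then the matrix has norm at most $2h$.*

*Proof.* Replacing the vectors by their norms, we may assume they are nonnegative scalars. By continuity, we may assume they are positive. Let $\alpha_t=\sum_{r\ge t}a_r^2$ and $\beta_s=\sum_{r\le s}b_r^2$, so that $\alpha_c\beta_c\le h^2$ for every $c$. Comparison with telescoping sums gives
$$\sum_{s\le t}b_s^2/\sqrt{\beta_s}\le2\sqrt{\beta_t}\qquad\text{and}\qquad\sum_{t\ge s}a_t^2/\sqrt{\alpha_t}\le2\sqrt{\alpha_s}.$$
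By the Cauchy–Schwarz inequality,
$$\sum_ta_t^2\Big(\sum_{s\le t}b_sx_s\Big)^2\le2\sum_sx_s^2\sqrt{\beta_s}\sum_{t\ge s}a_t^2\sqrt{\beta_t}\le4h\sum_sx_s^2\sqrt{\alpha_s\beta_s}\le4h^2\|x\|^2.\qquad∎$$
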